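# Sharp Density Thresholds for the PageRank Gain of Label-Aware Motif Weighting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Label-aware motif weighting (LAM) strengthens the edges that lie in triangles of labeled nodes. Its known guarantee concerns a two-block stochastic block model with constant edge probabilities. There, personalized PageRank (PPR) truncated at a fixed length $T$ puts more mass on the seed's block after the reweighting. We determine the densities at which this gain is positive. Let each block have $N$ nodes and let $d$ be the degree scale. Fix the ratio of the edge probabilities, the restart probability, the LAM parameter, and the rate in $(0,1)$ at which the other block is labeled.

For a given seed and fixed $T$, the gain is positive with high probability if and only if $d^{T+2}/N\to\infty$ and $\min_{k\ge3}|\log(d^k/N)|\to\infty$. For untruncated PPR and $d\gg\log N/\log\log N$, the second condition alone is necessary and sufficient. The guarantee is therefore not monotone in the density. Whenever these criteria hold, we find the gain to first order. For $d\ge\log^4N$, we also show that the guarantee for all seeds at once has a sharp threshold at $d^3=N\log N/I$, with an explicit constant $I$.

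## 1 INTRODUCTION

Local clustering looks for a well-connected set around a seed node, often by ranking nodes with PPR [1]. On a labeled graph, the user also supplies a query label. The LAM framework of [2] raises the weight of each edge according to the number of labeled triangles containing it, and runs PPR on the weighted graph. We call the resulting change in the PPR mass of the seed's cluster the *gain*.

The main theorem of [2] (Theorem 3.2 there) states that the gain is positive with high probability in a two-block model with constant edge probabilities, for walks of bounded length $T$. Degrees in that model are linear in the number of nodes, whereas LAM was designed for sparse networks. In this paper, we ask at which densities the theorem is true.

*Example 1.1.* Let the degree be $d=N^{1/r}$ for a real $r>1$, with the other parameters fixed as in the abstract. Our results show that the gain at a given seed is positive with high probability exactly when $r<T+2$ and $r\notin\{3,4,5,\dots\}$. For $T=10$, the guarantee holds at $r=3.5$ and at $r=4.5$. At $r=4$, LAM *lowers* the mass of the seed's block with probability bounded away from zero.

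**Prior works.** The proof in [2] follows the mean-field analysis of [10] and shows that every edge weight is close to its expectation. That approach requires $d\gg\sqrt{N\log N}$. When $d\ll\sqrt N$, most edges lie in no triangle. When $d\ll N^{1/3}$, most nodes lie in none.

**Our work.** We expand the gain into contributions of individual triangles. A triangle at a node of the seed's block contributes negatively if it reaches into the other block, but the average contribution is positive. About $d^{j+3}/N$ triangles lie at distance $j$ from the seed. If the nearest triangles are numerous, the average prevails. If their number is of constant order, they can decide the sign.

With the parameters fixed as in the abstract, our contributions are as follows.

- We give a necessary and sufficient condition for a positive gain at a given seed, and compute the gain to first order. This covers all densities when $T$ is bounded. It covers every $T\le\infty$ when $d\gg\log N/\log\log N$, which includes all densities at which the graph is connected with high probability (Theorem 3.1, Section 4).
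- For $d\ge\log^4N$, we find the sharp threshold for a positive gain at all seeds simultaneously (Theorem 3.2, Section 5).
- We show that a suitable LAM parameter gives a gain of constant order when $d\gg(N\log N)^{1/3}$, and that no choice does when $1\ll d\ll N^{1/3}$ (Theorem 3.3, Section 3).

## 2 PRELIMINARIES & LITERATURE REVIEW

We first fix the model and then discuss the closest results.

### 2.1 Notations and Problem Formulation

**Definition 1 (Random Graph [2]).** *There are two blocks $H_0,H_1$ of $N$ nodes each. Edges appear independently, with probability $p_{in}$ inside a block and $p_{out}<p_{in}$ across. Every node of $H_0$ is labeled. Each node of $H_1$ is labeled independently with probability $\theta$ (written $p_q$ in [2]).*

Put $p=p_{in}$ and
$$d=N(p_{in}+p_{out}),\quad x=\frac{p_{in}}{p_{in}+p_{out}},\quad y=1-x,\quad c=x-y,\quad \mu=\frac{d^3}{N}.$$

**Definition 2 (LAM Graph [2]).** *A triangle is labeled if its three nodes are. For $\lambda\in(0,1)$, an edge lying in $n$ labeled triangles receives weight $\lambda n+1-\lambda$.*

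We rescale this weight to $1+\beta n$, where $\beta=\lambda/(1-\lambda)$, and put $\kappa=\beta d^2/N$. Let $\tau(u)$ count the labeled triangles at $u$. The weighted degree of $u$ is $D(u)=\deg(u)+2\beta\tau(u)$. Let $P$ and $P_M$ be the transition matrices of the unweighted and weighted walks. Both walks stay put at isolated nodes.

**Definition 3 (Gain).** *Let $\alpha_t=\alpha(1-\alpha)^t$ and $T\in\{1,2,\dots,\infty\}$. The gain at a seed $s\in H_0$ is*
$$\Gamma(s)=\sum_{t=0}^{T}\alpha_t\big(P_M^t(s,H_0)-P^t(s,H_0)\big).$$

The inequality $\tilde\pi_M(H_0)>\tilde\pi(H_0)$ of [2] says that $\Gamma(s)>0$.

**Conventions.** Unless stated otherwise, $x\in(1/2,1)$ and $\theta,\alpha,\lambda\in(0,1)$ are fixed, and $N\to\infty$. We write "whp" for "with probability $1-o(1)$", and $o_P,O_P$ for bounds in probability. We pass to subsequences freely.

Let $H_+$ and $H_-$ be the labeled and unlabeled parts of $H_1$. Each node $u$ has a *class* $\sigma(u)\in\{0,+,-\}$, and functions of the class are also viewed as functions of the node. Put $(m_0,m_+,m_-)=(1,\theta,1-\theta)$. Whp $||H_+|-\theta N|\le\sqrt{N\log N}$, and we condition on an arbitrary such labeling. Nodes of the same class remain exchangeable.

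### 2.2 Related Work

**Reweighted walks.** Triangle weights for clustering were developed in [6, 14] and combined with PPR in [15]. The closest predecessor of [2] is Lemma 1 of Tsourakakis, Pachocki and Mitzenmacher [14]. It shows that one triangle-weighted step stays in its block more often than an unweighted step, for constant edge probabilities and without labels.

Back de Luca, Fountoulakis and Yang [5] give sufficient conditions under which weights based on label agreement improve flow diffusion. Kotharkar [11] shows that curvature weights enlarge the population eigengap, under the standing assumption $Np^3\gg\log N$. These two works concern other weights and objectives. We know of no earlier density threshold for the LAM gain.

**PPR on block models.** Mean-field approximations of unweighted PPR appear in [4, 8, 10], and [8] reaches logarithmic degrees. In sparse graphs the gain is much smaller than the fluctuation of either PPR mass, so we estimate the difference directly.

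**Borrowed tools.** In Section 4 we bound transition probabilities from below along typical paths and then use conservation of mass. This idea comes from work on cutoff for random walks on random graphs [7, 12]. The scale $\mu\asymp\log N$ in Section 5 is the usual one for extension counts [13]. We also use two published results.

- **Poisson approximation [3, Theorem 2].** Consider events, each independent of the family of events outside its neighborhood. Let $b_1$ be the sum of $\Pr(A)\Pr(A')$ over neighboring pairs, including $A=A'$. Let $b_2$ be the sum of $\Pr(A\cap A')$ over distinct neighboring pairs. The indicators are jointly within total variation distance $O(b_1+b_2)$ of independent Poisson variables with the same means.
- **Polynomial concentration [9].** Let $Y$ be a multilinear cubic polynomial with nonnegative coefficients in $n$ independent Bernoulli variables. Let $E'$ be the largest expectation of a partial derivative of positive order, and let $E=\max(\mathbb EY,E')$. For an absolute constant $C$ and all $L>1$, $\Pr(|Y-\mathbb EY|>C\sqrt{EE'}L^3)=O(n^2e^{-L})$.

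## 3 THE GAIN OF LAM

In this section, we define a model on the three classes, state the theorems, and prove the one that treats denser graphs.

### 3.1 The Class-Level Model

Let $\bar P(a,b)=xm_b$ if classes $a,b$ lie in the same block, and $\bar P(a,b)=ym_b$ otherwise. This matrix is stochastic, and $m\bar P=m$. Let $\chi$ equal $1$ on $H_0$ and $-1$ on $H_1$.

A labeled triangle at $u$ has *kind* $(a,i)$ if $u\in H_a$ and exactly $i$ of its other two nodes lie in $H_+$. Let $\tau_{ai}(u)$ count these triangles. For $u\in H_a$, its mean is $(1+o(1))\mu\omega_{ai}$. Each kind has the *score* $\xi_{ai}=1-i-c\chi(a)$. The values are:

| $(a,i)$ | $(0,0)$ | $(0,1)$ | $(0,2)$ | $(+,0)$ | $(+,1)$ | $(+,2)$ |
|---|---|---|---|---|---|---|
| $\omega_{ai}$ | $x^3/2$ | $\theta xy^2$ | $\theta^2xy^2/2$ | $xy^2/2$ | $\theta xy^2$ | $\theta^2x^3/2$ |
| $\xi_{ai}$ | $2y$ | $-c$ | $-2x$ | $2x$ | $c$ | $-2y$ |

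Put $g(a)=\sum_i\omega_{ai}\xi_{ai}$, $g(-)=0$, and $\gamma_j=\bar P^jg(0)$.

The class-level weighted walk is
$$Q(a,b)=\frac{\bar P(a,b)+\kappa W(a,b)}{\Delta(a)},\qquad \Delta(a)=1+\kappa\sum_bW(a,b).$$
Here $W$ vanishes whenever an index is $-$, while $W(a,0)=2\omega_{a0}+\omega_{a1}$ and $W(a,+)=\omega_{a1}+2\omega_{a2}$. Explicitly,
$$W(0,0)=x^3+\theta xy^2,\quad W(+,0)=(1+\theta)xy^2,\quad W(0,+)=\theta W(+,0),\quad W(+,+)=\theta xy^2+\theta^2x^3.$$

For $0\le j,\ell<T$, define
$$\bar\psi=\frac{\kappa g}{\Delta},\qquad w_j=\sum_{k=0}^{T-1-j}\alpha_{j+1+k}\,c^k,\qquad \bar\Gamma_\ell=\sum_{j=\ell}^{T-1}w_j\,Q^j\bar\psi(0).$$
Note that $\alpha(1-\alpha)^{j+1}\le w_j\le(1-\alpha)^{j+1}$. Finally, put
$$h=\sum_{j=1}^{T-1}\frac{w_j}{w_0}\gamma_j,\qquad I=\max_{z\ge0}\Big\{zh+\sum_{i=0}^2\omega_{0i}\big(1-e^{-z\xi_{0i}}\big)\Big\}.\tag{1}$$

### 3.2 Theoretical Properties of the Gain

**Theorem 3.1 (One seed).** *Let $s\in H_0$ and $T=T(N)\le\infty$. Assume that $T$ is bounded or that $d\gg\log N/\log\log N$. Then $\Gamma(s)>0$ whp if and only if*
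$$\text{(A)}\ \ \frac{d^{T+2}}{N}\to\infty\qquad\text{and}\qquad\text{(B)}\ \ \min_{k\ge3}\Big|\log\frac{d^k}{N}\Big|\to\infty,$$
*where $k$ ranges over integers and (A) is void for $T=\infty$. More precisely:*

*(a) Under (A) and (B), let $\ell\ge0$ be the least integer with $d^{\ell+3}\ge N$. Then*
$$\Gamma(s)=(1+o_P(1))\,\bar\Gamma_\ell,\qquad \bar\Gamma_\ell=\Theta\big((1-\alpha)^\ell\min(1,d^2/N)\big).$$

*(b) If $d^{T+2}/N\to0$, then $\Gamma(s)=0$ whp.*

*(c) If $d^k/N\to\nu\in(0,\infty)$ for integers $3\le k=k(N)\le T+2$, then $\liminf\Pr(\Gamma(s)<0)>0$.*

**Theorem 3.2 (All seeds).** *Fix $T\le\infty$ and let $d\ge\log^4N$. Then $0<I<\infty$, and:*

*(a) If $\liminf d^3/(N\log N)>1/I$, then whp $\Gamma(s)>0$ for every $s\in H_0$.*

*(b) If $\limsup d^3/(N\log N)<1/I$, then whp $\Gamma(s)<0$ for some $s\in H_0$.*

**Theorem 3.3 (All weights).** *Fix $\theta\in[0,1]$.*

*(a) If $\mu/\log N\to\infty$, then whp $\Gamma(s)=(1+o(1))\bar\Gamma_0$, and $\bar\Gamma_0=\Theta(\min(1,\kappa))$. Both estimates are uniform over $s\in H_0$, $\lambda\in(0,1)$ and $T\le\infty$.*

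*(b) If $d\to\infty$ and $\mu\to0$, then $\sup_{\lambda,T}|\Gamma(s)|=O_P(\mu)$ for each given $s\in H_0$.*

Theorem 3.3(a) contains the theorem of [2] as the case $d=\Theta(N)$. It also shows that taking $\beta\ge N/d^2$ keeps the gain of constant order whenever $d\gg(N\log N)^{1/3}$.

The proofs rest on two lemmas. The first shows that triangles help on average at every step of the walk. The second expands the gain in terms of triangles.

**Lemma 3.4.** *For $\theta\in[0,1]$ and $\kappa>0$, we have $g(0)\ge xyc^2$ and $Q^j\bar\psi(0)\ge0$ for all $j\ge0$. If $\theta<1$, then $\inf_j\gamma_j>0$.*

*Proof.* The table gives
$$g(0)=xy(x^2-\theta yc-\theta^2xy),\qquad g(+)=xy(xy+\theta yc-\theta^2x^2).$$
Thus $g(0)$ is smallest at $\theta=1$, where it equals $xyc^2$. Also
$$g(0)+\theta g(+)=xy\big((1-\theta^3)x^2+\theta(1-\theta)y^2\big)\ge0,\tag{2}$$
with strict inequality for $\theta<1$. We have $\bar P^j(0,0)=(1+c^j)/2$ and $\bar P^j(0,+)=\theta(1-c^j)/2$. Hence
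$$\gamma_j=c^jg(0)+(1-c^j)\,\frac{g(0)+\theta g(+)}2,$$
which proves the last claim.

The matrix $m_a\Delta(a)Q(a,b)$ is symmetric, so
$$Q^j\bar\psi(0)=\frac{\kappa}{\Delta(0)}\big(g(0)Q^j(0,0)+\theta g(+)Q^j(+,0)\big).$$
This is nonnegative if $g(+)\ge0$. Suppose $g(+)<0$, which forces $\theta^2x>y$. By (2), it suffices to show that $Q^j(0,0)\ge Q^j(+,0)$.

We claim that $Q(0,b)\le Q(a,b)$ for all $a,b\in\{+,-\}$. First,
$$\Delta(0)-\Delta(+)=\kappa x(1-\theta^2)(x^2-y^2)\ge0,\qquad \Delta(+)\ge\Delta(-)=1.$$
For $(a,b)\ne(-,+)$, the numerator of $Q(0,b)$ is at most that of $Q(a,b)$, so the claim holds. For $(a,b)=(-,+)$, we need $y+\kappa(1+\theta)xy^2\le x\Delta(0)$. This follows from $y\le x$ and
$$x\big(x^2+(2\theta+\theta^2)y^2\big)\ge\tfrac12y^2(\theta^{-4}+\theta^2+2\theta)\ge(1+\theta)y^2.$$

Now let $f_j(a)=Q^j(0,0)-Q^j(a,0)$ for $a\in\{+,-\}$. Then $f_0=1$ and
$$f_{j+1}(a)=\sum_{b\in\{+,-\}}\big(Q(a,b)-Q(0,b)\big)f_j(b).$$
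By induction, $f_j\ge0$. □

*Remark.* The proof of Lemma 3.4 in [2] asserts that the second eigenvalue of the limiting weighted chain exceeds $c$. That eigenvalue tends to $0$ as $\theta\to0$, so the step fails for small $\theta$. Our argument does not use it.

Put $\zeta_k=P^k\chi-c^k\chi$ and $\zeta=\sum_{k\ge0}(1-\alpha)^k|\zeta_k|$. Since $\zeta_{k+1}=c\zeta_k+P^k\zeta_1$, we have
$$|\zeta_k(u)|\le k\max\{|\zeta_1(v)|:\operatorname{dist}(u,v)<k\}\qquad(k\ge1).\tag{3}$$
Define
$$X=\sum_{a,i}\xi_{ai}\tau_{ai},\qquad \psi=\frac{\beta X}{D},\qquad \rho(u)=\frac{\beta}{D(u)}\sum_{\{u,v,v'\}}\big(\zeta(u)+\zeta(v)+\zeta(v')\big).$$
The last sum runs over the labeled triangles at $u$. We set $\psi(u)=\rho(u)=0$ if there are none.

**Lemma 3.5.** *For every graph and every $s\in H_0$,*
$$\Big|\Gamma(s)-\sum_{j<T}w_jP_M^j\psi(s)\Big|\le\sum_{j<T}(1-\alpha)^jP_M^j\rho(s).$$

*Proof.* Telescoping gives
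$$\Gamma=\tfrac12\sum_{t=1}^T\alpha_t\sum_{j<t}P_M^j(P_M-P)P^{t-1-j}\chi.$$
By the definition of the weights, every function $f$ satisfies
$$\tfrac12(P_M-P)f(u)=\frac{\beta}{D(u)}\sum_{\{u,v,v'\}}\Big(\frac{f(v)+f(v')}2-Pf(u)\Big).$$
For $f=P^k\chi$ and a triangle of kind $(a,i)$, the summand equals
$$c^k\xi_{ai}+\tfrac12\big(\zeta_k(v)+\zeta_k(v')\big)-\zeta_{k+1}(u).$$
Multiply by $\alpha_{j+1+k}\le(1-\alpha)^{j+k+1}$ and sum over $0\le k<T-j$. The first term yields $w_j\psi(u)$. The others yield at most $(1-\alpha)^j\rho(u)$ in absolute value. □

For $d\ge\log^4N$, put $\varepsilon=\sqrt{\log N/d}$. Call $u$ *regular* if, for each class $b$, its number of neighbors in $H_b$ is within $C\varepsilon d$ of $d\bar P(\sigma(u),b)$. Here $C$ is a large constant.

**Lemma 3.6.** *Let $d\ge\log^4N$. Each node is regular with probability $1-O(N^{-3})$, and whp $\max\zeta=O(\varepsilon)$. Given a regular neighborhood of a labeled node $u\in H_a$, the counts $\tau_{a0}(u),\tau_{a1}(u),\tau_{a2}(u)$ are independent binomials with means $(1+o(1))\mu\omega_{ai}$.*

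*Proof.* The first claim is the Chernoff bound. If all nodes are regular, then $\max|\zeta_1|=O(\varepsilon)$, and (3) gives the second claim. The three counts are numbers of edges in disjoint sets of pairs of neighbors of $u$, which gives the third. □

*Proof of Theorem 3.3.* If $\theta\in\{0,1\}$, ignore the empty class.

(a) By Lemma 3.6 and the Chernoff bound, whp all nodes are regular and $\tau_{ai}(u)=(1+o(1))\mu\omega_{ai}$ for all labeled $u\in H_a$. This event does not involve $\lambda$ or $T$.

Put $\kappa'=\min(1,\kappa)$, and note that $\kappa/\Delta(a)=\Theta(\kappa')$ for labeled classes. On the above event, uniformly in $u\in H_a$ and in $\lambda$,
$$D(u)=(1+o(1))d\Delta(a),\quad P_M(u,H_b)=Q(a,b)+o(1),\quad \psi(u)=\bar\psi(a)+o(\kappa'),\quad \rho(u)=o(\kappa').$$
By induction, $|P_M^j\psi-Q^j\bar\psi|\le(j+1)\,o(\kappa')$. Lemma 3.5 then gives $\Gamma(s)=\bar\Gamma_0+o(\kappa')$. Clearly $\bar\Gamma_0=O(\kappa')$, and Lemma 3.4 gives $\bar\Gamma_0\ge w_0\bar\psi(0)=\Omega(\kappa')$.

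(b) Let $K$ be the set of nodes lying in triangles. The matrices $P$ and $P_M$ have the same rows outside $K$. From $P_M^t-P^t=\sum_{j<t}P^j(P_M-P)P_M^{t-1-j}$ we get
$$\sup_{\lambda,T}|\Gamma(s)|\le\sum_{j\ge0}(1-\alpha)^jP^j(s,K).$$
By stationarity,
$$\mathbb E\sum_s\deg(s)P^j(s,K)=\mathbb E\sum_{u\in K}\deg(u)=O(N\mu d).$$
The nodes of $H_0$ are exchangeable and $\deg(s)=(1+o_P(1))d$, so Markov's inequality finishes the proof. □

## 4 THE THRESHOLD FOR ONE SEED

In this section, we prove Theorem 3.1. Put $n_j=\mu d^j$. The expected degree of every node is at most $d$, so the expected number of paths of length $j$ from a node is at most $d^j$.

**Lemma 4.1.** *The probability that some node within distance $j$ of $s$ lies in a triangle is at most $2\mu\sum_{t\le j}d^t$. If there is no such node, then $P_M^t\psi(s)=P_M^t\rho(s)=0$ for all $t\le j$.*

*Proof.* Take a nearest such node and a triangle at it. A shortest path from $s$ to this node avoids the other two nodes of the triangle. The expected number of these configurations with path length $t$ is at most $d^t\cdot2N^2p^3\le2\mu d^t$. The second claim holds because $\psi$ and $\rho$ vanish off triangles. □

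### 4.1 Averaged Estimates

In Sections 4.1 and 4.2, assume $\log N/\log\log N\ll d\le N^{2/5}$. For a random function $f$ on the nodes, define
$$\|f\|=\frac1{dN}\,\mathbb E\sum_uD(u)|f(u)|.$$
The measure $D$ is stationary for $P_M$. Hence $\|P_Mf\|\le\|f\|$, with equality if $f\ge0$.

Conditionally on a given triangle at $u$ being present, $\mathbb E\tau(u)=O(1+\mu)$. Thus, with or without this conditioning,
$$\mathbb E|D(u)-d|=O(\sqrt d+\mu)=o(d).\tag{4}$$
Every function below is defined symmetrically within classes. By (4) and Markov's inequality, each satisfies
$$f(s)=O_P(\|f\|)\qquad\text{for a given }s\in H_0.\tag{5}$$

**Lemma 4.2.** *The following estimates hold.*

*(a) $\|\tau_{ai}\|=(1+o(1))\mu m_a\omega_{ai}$.*

*(b) $\|\psi-\beta X/d\|+\|\rho\|=o(\kappa)$.*

*(c) $\|P_Mf-\bar Pf\|=o(1)\max|f|$, uniformly over functions $f$ of the class.*

*Proof.* The expected number of pairs consisting of a node and a triangle of kind $(a,i)$ at it is $(1+o(1))Nm_a\mu\omega_{ai}$. Summing (4) over these pairs gives (a). It also bounds the first term in (b), because
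$$D\,|\psi-\beta X/d|\le2\beta\tau\,|1-D/d|.$$

For the second term, it suffices to show that $\mathbb E\zeta(v)=o(1)$ conditionally on a given triangle at $v$. Since $|\zeta_k|\le2$, it is enough that $\zeta_k(v)=o_P(1)$ for each fixed $k$.

Call a node $v'$ *bad* if $|\zeta_1(v')|>d^{-1/4}$. Given the presence of any bounded set of edges, a node is bad with probability $e^{-\Omega(\sqrt d)}$, by the Chernoff bound. Take a union bound over paths of length less than $k$ that start in the triangle and do not return to it. A bad node lies within distance less than $k$ of $v$ with probability $O(d^ke^{-\Omega(\sqrt d)})=o(1)$. Now apply (3).

For (c), we have
$$D(u)|P_Mf(u)-\bar Pf(u)|\le\Big|\sum_{v\sim u}f(v)-d\bar Pf(u)\Big|+\big(2\beta\tau(u)+|D(u)-d|\big)\max|f|.$$
Each term on the right has expectation $o(d)\max|f|$. □

### 4.2 The Nearest Triangles

The next lemma treats the first distances at which triangles appear. Lemma 4.2(c) will then cover all longer walks.

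**Lemma 4.3.** *Let $j=j(N)$ satisfy $n_j\to\nu\in(0,\infty]$, and suppose that $j=0$ or $n_{j-1}=O(1)$.*

*(a) If $\nu=\infty$, then $\|\mu^{-1}P_M^jX-\bar P^jg\|=o(1)$.*

*(b) If $\nu<\infty$ and $s\in H_0$, then $d^jP_M^jX(s)=\sum_{a,i}\xi_{ai}Z_{ai}+o_P(1)$. The $Z_{ai}$ are jointly within total variation distance $o(1)$ of independent Poisson variables with means $\nu\bar P^j(0,a)\omega_{ai}$.*

*Proof.* The hypotheses give $d^j=o(N)$, $j\le\log N$ and $j=o(d)$. Let $s$ be a node of any class. Let $S_t$ be the set of nodes at distance $t$ from $s$, and let $B=S_0\cup\dots\cup S_j$.

*Step 1: the spheres.* Let $\mathbf r_t$ be the row vector $(|S_t\cap H_a|/d^t)_a$. Let $\mathcal E_t$ be the event that $|S_k|\le2d^k$ for all $k\le t$.

Given $S_0,\dots,S_t$, each remaining node joins $S_{t+1}$ independently, according to whether it has a neighbor in $S_t$. On $\mathcal E_t$ with $t<j$, the count $|S_{t+1}\cap H_b|$ is therefore binomial with mean
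$$d^{t+1}\Big((\mathbf r_t\bar P)(b)+O\big(\sqrt{\log N/N}+d^{t+1}/N\big)\Big)$$
and variance $O(d^{t+1})$. Hence $\Sigma=\sum_{t<j}\mathbf 1_{\mathcal E_t}|\mathbf r_{t+1}-\mathbf r_t\bar P|_1$ satisfies
$$\mathbb E\Sigma=O\big(j\sqrt{\log N/N}+d^j/N+d^{-1/2}\big)=o(1).$$
Multiplication by $\bar P$ does not increase the $\ell_1$ norm of a row vector. So if $\Sigma<1$, induction shows that $\mathcal E_t$ holds and $|\mathbf r_t-\mathbf r_0\bar P^t|_1\le\Sigma$ for all $t\le j$. Consequently $|B|=o_P(N)$ and
$$|S_j\cap H_a|=d^j\big(\bar P^j(\sigma(s),a)+o_P(1)\big).$$

*Step 2: the transition probabilities.* Put $\delta=(\sqrt{j/d}+jd^2/N)^{1/2}=o(1)$ and
$$U=\{u\in S_j:P_M^j(s,u)\ge(1-\delta)d^{-j}\}.$$
If $j=0$, then $U=\{s\}$. Otherwise, call a path $s=v_0,\dots,v_j$ *heavy* if $\sum_{t<j}(D(v_t)-d)>\delta d$.

Condition on a given path being present. Then $\sum_{t<j}\deg(v_t)$ has mean at most $jd+2j$ and variance at most $2jd$. Splitting triangles by the number of path edges they use gives $\mathbb E\tau(v_t)=O(\mu+Np^2+p)=O(\mu)$. By Markov's inequality, the path is heavy with probability
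$$O\Big(\frac{j+\sqrt{jd}+j\mu}{\delta d}\Big)=O(\delta).$$

All edge weights are at least $1$, and $D/d\le e^{D/d-1}$. So the weighted walk follows a path that is not heavy with probability at least $d^{-j}e^{-\delta}\ge(1-\delta)d^{-j}$. Every node of $S_j\setminus U$ thus ends a heavy path, and $\mathbb E|S_j\setminus U|=O(\delta d^j)$. It follows that
$$|U\cap H_a|=d^j\big(\bar P^j(\sigma(s),a)+o_P(1)\big).$$

*Step 3: the triangles.* Condition on $B$ and the subgraph it induces. This determines $U$, since all edges and triangles at nodes of $B\setminus S_j$ lie inside $B$. Pairs outside $B$, and pairs joining $S_j$ to the outside of $B$, keep their independent original laws.

Let $Z_{ai}=Z_{ai}(s)$ count the triangles of kind $(a,i)$ at nodes of $U$ whose other two nodes are outside $B$. By the definition of $U$,
$$d^jP_M^j\tau_{ai}(s)\ge(1-\delta)Z_{ai}(s).\tag{6}$$
Put $\phi_{ai}(s)=\bar P^j(\sigma(s),a)\omega_{ai}$. By Steps 1 and 2, the conditional mean of $Z_{ai}$ is $n_j(\phi_{ai}(s)+o_P(1))$.

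Call two potential triangles neighbors if they share a pair of nodes. Each has at most $6N$ neighbors. Given that it is present, each neighbor is present with probability at most $p^2$. The sums $b_1,b_2$ of Section 2.2 are thus $O_P(n_jNp^2)=o_P(n_j)$.

If $\nu=\infty$, Chebyshev's inequality gives $Z_{ai}/n_j=\phi_{ai}(s)+o_P(1)$. If $\nu<\infty$, Poisson approximation shows that the $Z_{ai}$ are within total variation distance $o(1)$ of independent Poisson variables with means $\nu\phi_{ai}(s)$.

*Step 4: conservation of mass.* We show that (6) loses almost nothing. Lemma 4.2(a) and $m\bar P=m$ give
$$\mu^{-1}\|P_M^j\tau_{ai}\|=m_a\omega_{ai}+o(1)=\frac1N\sum_s\phi_{ai}(s)+o(1).\tag{7}$$
The preceding estimates are uniform in $s$, since there are only three classes.

Suppose $\nu=\infty$, and let $F=D\,P_M^j\tau_{ai}/(d\mu)\ge0$. By (4), (6) and Step 3, $F(s)\ge\phi_{ai}(s)-o_P(1)$. Since $\phi_{ai}$ is bounded, $\mathbb E(\phi_{ai}(s)-F(s))_+=o(1)$. Using (7) and $|F-\phi|=(F-\phi)+2(\phi-F)_+$, we obtain
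$$\frac1N\sum_s\mathbb E|F(s)-\phi_{ai}(s)|=o(1).$$
With (4), this gives $\|\mu^{-1}P_M^j\tau_{ai}-\phi_{ai}\|=o(1)$. Summing with coefficients $\xi_{ai}$ proves (a).

Suppose $\nu<\infty$. By (4), Step 3 and Fatou's lemma, $\mathbb E[D(s)Z_{ai}(s)/d]\ge\nu\phi_{ai}(s)-o(1)$. By (7), the nonnegative function $d^jP_M^j\tau_{ai}-(1-\delta)Z_{ai}$ therefore has norm $o(1)$. Now (5) proves (b). □

### 4.3 Proof of Theorem 3.1

Part (b) follows from Lemma 3.5 and Lemma 4.1 with $j=T-1$. Indeed, the probability in Lemma 4.1 is $O(d^{T+2}/N)$ if $d\ge2$. If $d<2$, then $T$ is bounded and the probability is $O(1/N)$.

In (a) and (c) we always have $d\gg\log N/\log\log N$, because for bounded $T$ their hypotheses force $d\ge N^{\Omega(1)}$. For $d>N^{2/5}$, part (a) follows from Theorem 3.3(a), and (c) cannot occur. So assume $d\le N^{2/5}$.

In case (c), put $\ell=k-3$. In both cases, $\ell<T$ and $n_\ell\to\nu\in(0,\infty]$, with $\nu=\infty$ exactly in case (a). Moreover, either $\ell=0$ or $n_{\ell-1}\to0$.

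By Lemma 4.1, whp all terms with $j<\ell$ in Lemma 3.5 vanish. Apply Lemma 4.2(b), the contraction property of $P_M$, and (5) to the remaining terms. Since $\beta/d=\kappa/\mu$, this gives
$$\Gamma(s)=\kappa\sum_{j=\ell}^{T-1}w_j\,\mu^{-1}P_M^jX(s)+o_P(\kappa w_\ell).\tag{8}$$

Let $j_1=\ell$ in case (a) and $j_1=\ell+1$ in case (c). Lemma 4.3(a) applies at $j_1$. By contraction and Lemma 4.2(c),
$$\|\mu^{-1}P_M^jX-\bar P^jg\|\le(j-j_1+1)\,o(1)\qquad\text{uniformly in }j\ge j_1.$$
The ratios $w_j/w_\ell$ decay geometrically. By (5), we may therefore replace $\mu^{-1}P_M^jX(s)$ by $\gamma_j$ in (8) for all $j\ge j_1$.

In case (a), we obtain
$$\Gamma(s)=\kappa\sum_{j=\ell}^{T-1}w_j\gamma_j+o_P(\kappa w_\ell).$$
By Lemma 3.4, the main term is positive and of order $\kappa w_\ell$. Since $Q=\bar P+O(\kappa)$, we have $Q^j\bar\psi(0)=\kappa(\gamma_j+O((j+1)\kappa))$. As $(\ell+1)\kappa\to0$, the main term is $(1+o(1))\bar\Gamma_\ell$. This proves (a).

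In case (c), Lemma 4.3(b) at $j=\ell$ gives
$$\frac{\Gamma(s)}{\kappa w_\ell}=\frac1\nu\sum_{a,i}\xi_{ai}Z_{ai}+\sum_{j=\ell+1}^{T-1}\frac{w_j}{w_\ell}\gamma_j+o_P(1).$$
The second sum is bounded by a constant. The Poisson means are bounded, and that of $Z_{02}$ is at least $\nu\omega_{02}/2>0$. So for any fixed integer $L$, with probability bounded away from zero, $Z_{02}=L$ and the other five counts vanish. Since $\xi_{02}<0$, a large $L$ makes the gain negative. This proves (c).

Finally, part (a) shows that (A) and (B) are sufficient. If either fails, then some subsequence satisfies the hypothesis of (b) or (c), so they are also necessary. □

## 5 THE THRESHOLD FOR ALL SEEDS

In this section, we prove Theorem 3.2. The function maximized in (1) is concave and vanishes at $0$. Its derivative there is $h+g(0)>0$, and it tends to $-\infty$ because $\xi_{02}<0$. So it has a maximizer $z_*>0$, and $0<I<\infty$.

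By Theorem 3.3(a), we may assume $\mu=O(\log N)$. We first show that only the triangles at the seed itself fluctuate enough to matter.

**Lemma 5.1.** *Let $d\ge\log^4N$ and $\mu=O(\log N)$. Whp, uniformly in $s\in H_0$,*
$$\Gamma(s)=\frac{\beta w_0}{d}\big(X(s)+h\mu+o(1+\mu)\big).$$

*Proof.* By Lemma 3.6 and the Chernoff bound, whp all nodes are regular and $\max\tau=O(\log N)$. Since $\varepsilon\log N\to0$, we have uniformly
$$D=(1+O(\varepsilon))d,\quad\psi=\frac\beta d(X+o(1)),\quad\rho=o(1/d),\quad P_M(u,H_b)=\bar P(\sigma(u),b)+o(1).$$

Fix $u$ and condition on a regular neighborhood of $u$. Triangles containing $u$ contribute at most $2\tau(u)$ to $\sum_{v\sim u}\tau_{ai}(v)$. The rest of this sum is a cubic polynomial in the remaining edge indicators, with coefficients at most $3$. Its mean is $d\mu(\bar P(\sigma(u),a)\omega_{ai}+o(1))$. Its partial derivatives of positive order have expectation $O(1+Np^2)=O(1)$.

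Apply polynomial concentration with $L=7\log N$. With probability $1-O(N^{-3})$, the deviation from the mean is $O(\sqrt{1+d\mu}\,\log^3N)$. This is $o(d)$, because $d\ge\log^4N$ and $\sqrt{d\mu}=d\cdot d/\sqrt N$.

Take a union bound over $u$ and the six kinds. Whp, for every $u$,
$$P_MX(u)=\frac{\sum_{v\sim u}X(v)+O(\log^2N)}{D(u)}=\mu\bar Pg(u)+o(1+\mu).$$
By induction, $|P_M^jX-\mu\bar P^jg|\le j\cdot o(1+\mu)$ for all $j\ge1$. Substituting into Lemma 3.5 completes the proof. □

*Proof of Theorem 3.2(a).* Fix $\eta>0$ and condition on a regular neighborhood of $s$. By Lemma 3.6,
$$\Pr\big(X(s)\le-(h-\eta)\mu\big)\le e^{-z_*(h-\eta)\mu}\,\mathbb Ee^{-z_*X(s)}\le e^{-\mu(I-z_*\eta-o(1))}.$$
For small $\eta$, this is $o(1/N)$. So whp $X(s)+h\mu>\eta\mu$ for all $s\in H_0$. Since $\mu\to\infty$, Lemma 5.1 gives the claim. □

*Proof of Theorem 3.2(b).* We choose triangle counts that make the gain negative, and then find a seed that has them.

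*Step 1: the counts.* We choose integers $k_0,k_1,k_2$ such that
$$\sum_i\xi_{0i}k_i+h\mu\le-\Omega(1+\mu).\tag{9}$$
We also require that independent Poisson variables with means $(1+o(1))\mu\omega_{0i}$ take these values with probability at least some $q_*\gg\log^2N/N$.

If $\mu$ is bounded, take $k_0=k_1=0$ and $k_2=\lceil(h+1)\mu\rceil$. Since $\xi_{02}=-1-c$, the left side of (9) is at most $-\mu-c$. The probability is $\Omega(\min(1,\mu))$, which suffices because $N\mu=d^3\ge\log^{12}N$.

If $\mu\to\infty$, put $\omega_i^*=\omega_{0i}e^{-z_*\xi_{0i}}$. The first-order condition in (1) gives
$$\sum_i\xi_{0i}\omega_i^*=-h,\qquad \sum_i\Big(\omega_i^*\log\frac{\omega_i^*}{\omega_{0i}}-\omega_i^*+\omega_{0i}\Big)=I.$$
For a small fixed $\eta>0$, take $k_0=\lfloor\mu\omega_0^*\rfloor$, $k_1=\lfloor\mu\omega_1^*\rfloor$ and $k_2=\lfloor\mu(\omega_2^*+\eta)\rfloor$. The left side of (9) is $-2x\eta\mu+O(1)$. By Stirling's formula, the probability is $e^{-\mu(I+O(\eta)+o(1))}$. Under the hypothesis of (b), this is at least $N^{-1+\Omega(1)}$.

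*Step 2: the seed.* Fix $R\subset H_0$ with $|R|=\lceil N/\log^2N\rceil$, and reveal all pairs that meet $R$. Call a pair of neighbors of $s\in R$ *private* if it avoids $R$ and has no other common neighbor in $R$.

The expected number of pairs of neighbors of $s$ that are not private is
$$O(N|R|p^2+N^2|R|p^4)=O(d^2/\log^2N).$$
The expected number of triangles containing $s$ and another node of $R$ is $O(\mu/\log^2N)=o(1)$. Call $s$ *clean* if it is regular, lies in no such triangle, and has at most $d^2/\log^{3/2}N$ pairs that are not private. Each $s$ is clean whp, so whp at least half of $R$ is clean.

Now reveal the private pairs, which form disjoint sets for different seeds. For a clean $s$, the private edges that close triangles of kinds $(0,0),(0,1),(0,2)$ are counted by independent binomials. Each has $\Theta(d^2)$ trials and mean $(1+o(1))\mu\omega_{0i}$. We have $k_i=O(\log N)$, $d^2\ge\log^8N$ and $p\log N\to0$. The probabilities of the values $k_i$ thus match the Poisson ones up to a factor $1+o(1)$.

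The clean seeds attain $(k_0,k_1,k_2)$ independently, and $|R|q_*\to\infty$. So whp one of them does. Take the first such seed $s$. Its remaining pairs that avoid $R$ are private for no seed and are still unrevealed. They contain an edge with probability at most $pd^2/\log^{3/2}N=o(1)$.

Hence whp $X(s)=\sum_i\xi_{0i}k_i$. By (9) and Lemma 5.1, $\Gamma(s)<0$. □

## 6 CONCLUSION

We determined the densities at which LAM increases the PPR mass of the seed's block in the two-block model of [2]. For walks of bounded length, the guarantee extends from linear degrees down to $d\gg N^{1/(T+2)}$, and fails at the intermediate degrees $d\asymp N^{1/k}$ with $k\ge3$. For untruncated PPR, the same exceptions are the only ones when $d\gg\log N/\log\log N$. For $d\ge\log^4N$, the guarantee for all seeds has a sharp threshold of order $(N\log N)^{1/3}$.

We have not treated unbounded $T$ with $d=O(\log N/\log\log N)$, more than two blocks, or missing labels inside $H_0$. Like the theorem of [2], our results concern PPR mass and do not guarantee recovery by a sweep cut.
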